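\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\arabic*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\SIGN}{\mathsf{SIGN}_{k,n}}
\newcommand{\ZERO}{\mathsf{ZERO}_{k,n}}
\newcommand{\rcc}{\mathsf{RCC}}
\DeclareMathOperator{\vol}{vol}

\title{\bfseries Tight Communication Bounds for the Sign of a Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

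\begin{document}
\maketitle

\begin{abstract}
We study the problem in which $k$ nodes, each holding an $n$-bit integer, must decide whether their sum is positive. Improving on Nisan (1993), Viola (2013) gave a randomised protocol with $O(k\log k\log n)$ bits of communication, and proved it optimal for constant $k$. The dependence on $k$ has remained open. We show that the randomised communication complexity is $\Theta\bigl(k\log k\cdot\log(1+n/\log k)\bigr)$ for all $k\ge2$ and $n\ge1$. In particular, all three factors in Viola's bound are necessary simultaneously whenever $n\ge\log^2k$. The lower bound allows a shared blackboard, public coins and any number of rounds, and it is matched with point-to-point messages. We also determine the complexity of testing whether the sum is zero, which is $\Theta\bigl(k\min\{n,\log k,\log(n+\log k)\}\bigr)$, and of computing the sum to a given relative error. The proofs share a theme with lower bounds for distributed optimisation: precision about a sum has to be paid for by the individual summands.
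\end{abstract}

\section{Introduction}

Comparing a sum of distributed numbers with a threshold is one of the simplest tasks that a group of machines can be asked to perform. It is needed to check a linear constraint whose variables are held by different parties, to evaluate a threshold gate, or to decide which of two points has the smaller total loss.

Concretely, there are $k$ nodes, and node $i$ holds an integer $x_i\in[-2^n,2^n]$. In the problem $\SIGN$, the nodes must decide, with error probability at most $1/3$, whether
\begin{equation}\label{eq:main}
x_1+x_2+\dots+x_k>0\,.
\end{equation}
In the companion problem $\ZERO$, they must decide whether the sum equals $0$. For $k=2$, these are the greater-than and equality problems. For general $k$, they are also called Sum-Greater and Sum-Equal.

Nisan~\cite{nisan} showed that randomisation makes both problems far cheaper than sending the inputs. The best known protocol for~\eqref{eq:main}, due to Viola~\cite{viola}, uses $O(k\log k\log n)$ bits. Each factor has a clear origin. A binary search for the magnitude of the sum takes $\log n$ steps, all $k$ nodes take part in each step, and each sends $\log k$ bits so that the accumulated rounding errors do not hide the answer.

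It is much less clear that these costs have to multiply. One might hope to pay for the rounding errors only once, or to let each test of $k\log k$ bits do the work of many search steps. Savings of this kind do occur: the cost of making each comparison reliable can be amortised over the whole search~\cite{frpu}. Viola proved a lower bound of $\Omega(\log n)$, which settles the matter for constant $k$. To our knowledge, the correct dependence on $k$ has been open since then. The same is true for $\ZERO$, for which he gave an $O(k\log k)$ protocol and an $\Omega(k\log\log k)$ lower bound against one-way protocols.

\subsection{Contribution}

We close both gaps, for all values of the parameters. Our main result is that the randomised communication complexity of $\SIGN$ is
\[
\Theta\Bigl(k\log k\cdot\log\Bigl(1+\frac{n}{\log k}\Bigr)\Bigr)\text{ bits}
\]
(Theorems~\ref{thm:main}, \ref{thm:short} and~\ref{thm:upper}). This is $\Theta(k\log k\log n)$ for $n\ge\log^2k$, and $\Theta(kn)$ for $n\le\log k$. For $\ZERO$, the complexity is
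\[
\Theta\bigl(k\cdot\min\{n,\ \log k,\ \log(n+\log k)\}\bigr)\text{ bits}
\]
(Theorems~\ref{thm:short} and~\ref{thm:upper}). The lower bounds are the new part. The upper bounds are the protocols of Nisan and Viola, with a small adjustment.

A point of comparison is the lower bound of Alistarh and Korhonen~\cite{ak} for distributed optimisation. They set one node against all the others, and observe that locating the mean of the inputs confines that node's input to a small fraction of its domain. The node must pay the logarithm of this volume ratio, and by symmetry so must every node. In their argument, the passage from the mean to one input \emph{loses} a factor $k$ in precision, so it says nothing about a one-bit answer. We show that the passage can instead \emph{gain} a polynomial factor. Unless a typical node's input has been confined to a $k^{-\Omega(1)}$ fraction of its range, the distribution of the sum is flat at all finer scales (Lemma~\ref{lem:precision}). This remains true when we condition on an arbitrary event about any one node (Lemma~\ref{lem:onenode}). Thus the first step of a search costs $\Omega(k\log k)$ bits.

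The main work is to show that this price is due at \emph{every} step. We cut the protocol into windows of $\Theta(k\log k)$ bits. After each window, we divide the candidate magnitudes into a constant number of blocks, and show that what any one node has revealed concerns only a few of them. In a typical block, the nodes therefore have to start again. A potential function makes this precise without a union bound over the magnitudes, which is why the result holds even when $n$ is arbitrarily large compared with $k$.

\subsection{Discussion}

\paragraph{Implications.}
For large $n$, the cost \emph{per node} of~\eqref{eq:main} exceeds the entire two-party cost by a factor $\Theta(\log k)$. Hence the result cannot follow from a reduction that multiplies the two-party complexity by $k$, as symmetrisation does. It also shows that a blackboard gives no asymptotic advantage over point-to-point messages for these problems. Finally, Viola's protocol is used to simulate threshold decision trees in lower bounds for cutting planes proofs~\cite{bw}, and our result rules out a cheaper general-purpose protocol for a single threshold query.

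\paragraph{Extensions.}
The bounds for $\SIGN$ also hold with private coins. Indeed, Newman's argument~\cite{newman} replaces the public coins by a seed of $O(\log(nk))$ bits, and sending it to all nodes is affordable when $n>\log k$. For $n\le\log k$, the optimal protocol is deterministic. In Appendix~\ref{app:relative}, we show that computing the sum to relative error $\varepsilon$ adds a term $\Theta(k\log(1/\varepsilon))$.

\paragraph{Limitations.}
We consider constant error probability and make no attempt to optimise constants. Our argument needs $k$ to exceed a large absolute constant. Below that constant, the stated bound follows from the known two-party result.

\section{Related work}

\begin{table}[t]
\caption{Bounds for randomised protocols over the integers. Earlier bounds are quoted for $k\le n^{o(1)}$, the range considered in~\cite{viola}. The new bounds hold for all $k$ and $n$.}\label{tab:bounds}
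\centering\small\medskip
\begin{tabular}{llll}
\toprule
Problem & Bound & Protocols & Reference\\
\midrule
$\SIGN$ & $O(k\log^2n)$ & general & \cite{nisan}\\
 & $O(k\log k\log n)$ & general & \cite{viola}\\
 & $\Omega(\log n)$ & general & \cite{viola}\\
 & $\Theta(k\log k\log(1+n/\log k))$ & \textbf{general} & \textbf{this work}, \S\ref{sec:main}--\ref{sec:upper}\\
\midrule
$\ZERO$ & $O(k\log n)$ & general & \cite{nisan}\\
 & $O(k\log k)$ & one-way & \cite{viola,akm}\\
 & $\Omega(k\log\log k)$ & one-way & \cite{viola}\\
 & $\Theta(k\min\{n,\log k,\log(n+\log k)\})$ & \textbf{general} & \textbf{this work}, \S\ref{sec:short}--\ref{sec:upper}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Lower bounds for addition.}
Table~\ref{tab:bounds} lists the closest results. Viola~\cite{viola} also proved an $\Omega(k\log k)$ bound for the zero test \emph{modulo a prime} of size about $k^{1/4}$, by showing that the sum is almost uniform on a large rectangle. Our Lemma~\ref{lem:precision} is a real-valued relative of that mixing argument. Apon, Katz and Malozemoff~\cite{akm} treat deterministic one-round protocols modulo a prime. Woodruff and Yang~\cite{wy} prove direct sum results for the zero test under restricted communication patterns, with applications to streaming. The device of testing $0$ against a highly divisible number, used in Section~\ref{sec:short}, comes from this line of work. For two parties, other proofs of the $\Omega(\log n)$ bound for greater-than appear in~\cite{bwe,rs}. As in those proofs, our hard inputs have a sum of unknown magnitude.

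\paragraph{Multiparty techniques.}
Symmetrisation is due to Phillips, Verbin and Zhang~\cite{pvz}. Alistarh and Korhonen~\cite{ak} combined it with the volume argument of Tsitsiklis and Luo~\cite{tl}. Hosseini, Lovett and Yaroslavtsev~\cite{hly} use Fourier analysis of many-fold convolutions to turn one-way protocols for functions of a modular sum into linear sketches, provided that the number of nodes is at least linear in the input length. Our alternation between communicating and passing to a smaller block is in the spirit of round elimination~\cite{mnsw} and of the density-restoring partitions used in lifting theorems~\cite{gpw}.

\paragraph{Upper bounds.}
Besides hashing, the known protocols rely on noisy binary search~\cite{frpu}. Once the sum has been located roughly, residues suffice to refine it. The same principle underlies quantisation with side information~\cite{davies,ak}.

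\section{Preliminaries and background}\label{sec:prelim}

Logarithms are base $2$ unless written $\ln$, and $[k]=\{1,\dots,k\}$.

\paragraph{Communication models.}
A \emph{blackboard protocol} is a binary tree. Each internal vertex belongs to a node, which chooses the next bit with a probability given by a Borel function of its input. Leaves are labelled with outputs, and the \emph{cost} is the depth. We write $\Pi(x)$ for the probability that $\Pi$ outputs $1$ on input $x$. The probability of reaching a vertex $\tau$ factorises as $\prod_ip_{\tau,i}(x_i)$, with $0\le p_{\tau,i}\le1$. If each node first replaces its input by a privately sampled one, the result is again a protocol of the same cost: average each factor $p_{\tau,i}$ over the sampling, and take ratios along edges.

A public-coin protocol is a distribution over such trees, and $\rcc(f)$ is the least cost of one that computes $f$ with error at most $1/3$. Our lower bounds are for this model. Our upper bounds hold in the weaker \emph{coordinator model} with public coins, where nodes exchange messages only with a coordinator that has no input, and the bits in both directions are counted.

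\begin{lemma}\label{lem:easy}
We have $\rcc(\SIGN)\ge k/3$, $\rcc(\ZERO)\ge k/3$ and $\rcc(\SIGN)=\Omega(\log n)$.
\end{lemma}

\begin{proof}
For both problems, the answer on the all-zero input changes when any one $x_i$ is set to $1$. So on the all-zero input, each node speaks with probability at least $1/3$. The last claim is Viola's theorem~\cite{viola} for $k=2$, and any further nodes can be given the input $0$.
\end{proof}

\paragraph{Gaussian sums.}
Let $\gamma_s$ be the density of $\N(0,s)$. Let $\one\in\R^k$ be the all-ones vector, and let $P$ be the orthogonal projection onto the hyperplane $\sum_ix_i=0$. We write $Y^{(i)}$ for the $i$th coordinate of a random vector $Y$. We use the following case of the sharp Young inequality~\cite{beckner,bl}: for functions on $\R$ and $p=k/(k-1)$,
\begin{equation}\label{eq:beckner}
\norm{f_1*\dots*f_k}_\infty\le\Bigl(\frac{p^{k-1}}{k}\Bigr)^{1/2}\prod_i\norm{f_i}_{p}\le\sqrt{e/k}\,\prod_i\norm{f_i}_{p}\,.
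\end{equation}
For a random variable $U$, we write $\norm{U}_p=(\E|U|^p)^{1/p}$.

\begin{lemma}\label{lem:young}
Let $u_1,\dots,u_k$ be bounded non-negative Borel functions, let $Y\sim\N(0,sI_k)$, and let $g=(u_1\gamma_s)*\dots*(u_k\gamma_s)$. For every $z\in\R$,
\[
\E\prod_iu_i\bigl((PY)^{(i)}+z/k\bigr)=\frac{g(z)}{\gamma_{ks}(z)}
\qquad\text{and}\qquad
\frac{g(z)}{\gamma_{ks}(0)}\le2\prod_i\norm{u_i(Y^{(i)})}_{k/(k-1)}\,.
\]
\end{lemma}

\begin{proof}
The law of $PY+(z/k)\one$ is that of $Y$ conditioned on having sum $z$. Its first $k-1$ coordinates have density $\prod_{i\le k}\gamma_s(y_i)/\gamma_{ks}(z)$, where $y_k=z-\sum_{i<k}y_i$. This gives the identity. For the inequality, apply~\eqref{eq:beckner}, using $\norm{u_i\gamma_s}_p\le\gamma_s(0)^{1/k}\norm{u_i(Y^{(i)})}_p$ and $\gamma_s(0)=\sqrt k\,\gamma_{ks}(0)$.
\end{proof}

We will often combine this with the elementary bound
\begin{equation}\label{eq:interp}
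\norm{U}_{k/(k-1)}\le\norm{U}_\infty^{1/k}\,\norm{U}_1^{1-1/k}\,.
\end{equation}

\paragraph{Precision of a sum.}
The next lemma says that a sum has no fine structure unless most summands are concentrated by a factor polynomial in $k$. On $\R$, we use $\hat f(\theta)=\int f(t)e^{\mathrm{i}\theta t}\,dt$.

\begin{lemma}\label{lem:precision}
Let $k$ be sufficiently large and $s\in[1/2,1]$. Let $f_1,\dots,f_k$ be bounded non-negative functions with integral at most $1$, of which at least $k/3$ are probability densities bounded by $k^{1/5}\gamma_s$. Then $g=f_1*\dots*f_k$ satisfies
\[
\int_{|\theta|\ge1}|\hat g(\theta)|\,d\theta\le e^{-\sqrt k}
\qquad\text{and}\qquad
|g(z)-g(0)|\le|z|+e^{-\sqrt k}\quad\text{for all }z\,.
\]
\end{lemma}

\begin{proof}
Put $K=k^{1/5}$, let $U$ have a density $f\le K\gamma_s$, and let $|\theta|\ge1$. A Gaussian of variance at least $1/2$, reduced modulo $2\pi$, has density at most $1/\sqrt\pi+1/(2\pi)<1$. So $\theta U\bmod2\pi$ has density at most $K$. With probability at least $1/2$, it is therefore at distance at least $1/(4K)$ from $\arg\hat f(\theta)$. Hence
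\[
|\hat f(\theta)|\le1-\tfrac12\bigl(1-\cos\tfrac1{4K}\bigr)\le1-\tfrac{1}{96K^2}\,.
\]
Also $\int|\hat f|^2=2\pi\int f^2\le2\pi K$. We apply Cauchy--Schwarz to two of these densities and the pointwise bound to the others, and get
\[
\int_{|\theta|\ge1}|\hat g|\le2\pi K\exp\Bigl(-\frac{k/3-2}{96K^2}\Bigr)\le e^{-\sqrt k}\,.
\]
The second claim follows by Fourier inversion, since $|\hat g|\le1$ and $|e^{-\mathrm{i}\theta z}-1|\le|z|$ for $|\theta|\le1$.
\end{proof}

\section{Main lower bound}\label{sec:main}

This section treats inputs that are long enough for the sum to have many possible magnitudes.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that, for all $k\ge2$ and $n\ge C_0\log k$,
\[
\rcc(\SIGN)=\Omega\bigl(k\log k\cdot\log(n/\log k)\bigr)\,.
\]
\end{theorem}

Let $M\ge2$ be an absolute integer constant, to be fixed in Lemma~\ref{lem:split}. By Lemma~\ref{lem:easy}, we may assume that $k$ is sufficiently large in terms of $M$. Until $M$ is fixed, the constants hidden in $O(\cdot)$ do not depend on it.

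\paragraph{Hard inputs.}
We work with real inputs and round them at the end. Let $Q=k^{11}$, and let $G_1,G_2,\dots$ be independent with $G_l\sim\N(0,Q^{-2l}I_k)$. For integers $0\le a\le b$, put
\[
Y_{a,b}=\sum_{a<l\le b}G_l\,,\qquad Z_{a,b}=PY_{a,b}\,,\qquad s_{a,b}=\sum_{a<l\le b}Q^{-2l}\,.
\]
For $a<j\le b$, define
\[
X^\pm_{a,j,b}=Z_{a,j}+Y_{j,b}\pm\frac{\mu_j}{k}\one\,,\qquad\text{where }\mu_j=10\sqrt k\,Q^{-j-1}\,.
\]
Thus the inputs cancel exactly at the scales up to $j$. The projection $PX^\pm_{a,j,b}$ equals $Z_{a,b}$. The sum of the coordinates is independent of this projection, and has law $\N(\pm\mu_j,ks_{j,b})$.

\paragraph{States and potentials.}
A state records a block of scales that is still under consideration, together with what has been revealed about each node.

\begin{definition}
A \emph{state} $F$ consists of integers $0\le a<b$ and bounded non-negative Borel functions $F_1,\dots,F_k$ on $\R$. Its \emph{length} is $b-a$. We write $F(x)=\prod_iF_i(x_i)$, and define its \emph{value} with $c$ bits as
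\[
V_c(F)=\sup_\Pi\sum_{a<j\le b}\bigl|\E\,(F\Pi)(X^+_{a,j,b})-\E\,(F\Pi)(X^-_{a,j,b})\bigr|\,,
\]
where $\Pi$ ranges over blackboard protocols of cost at most $c$ with real inputs.
\end{definition}

Let $q=k/10$, $m_i=\E F_i(Y^{(i)}_{a,b})$ and $K_i=\sup F_i$. We measure the mass of a state by
\[
m(F)=\prod_im_i\,,\qquad H(F)=\E F(Z_{a,b})\,,\qquad W(F)=m(F)+H(F)\,,
\]
and its concentration by $\Phi(F)=\prod_iK_i^{1/q}m_i^{1-1/q}$. Our two potentials are
\[
\Psi=W+k^{-3/20}\,\Phi\qquad\text{and}\qquad\Psi^+=W+k^{-1/10}\,\Phi\,.
\]
Let $A(c)$ be the least number such that $V_c(F)\le A(c)\sqrt{b-a}\,\Psi(F)$ for all states whose length is one of $1,M,M^2,\dots$. Define $A^+(c)$ in the same way using $\Psi^+$. We will show that a window of $\Theta(k\log k)$ bits takes us from $\Psi$ to $\Psi^+$, and that we can return to $\Psi$ at the price of a constant factor.

If some $m_i$ is zero, then $V_c$, $W$ and $\Phi$ all vanish. Otherwise, since they are homogeneous of degree one in each $F_i$, we may assume that every $m_i$ is $1$. We may also change the unit of length, for all $G_l$ and $\mu_j$ at once, so that $s_{a,b}=1$. We call such a state \emph{normalised}. It satisfies $K_i\ge1$, $W=1+H$ and
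\[
\Phi=\kappa^{10}\ \text{ for }\kappa=\Bigl(\prod_iK_i\Bigr)^{1/k},\qquad
s_{l,b}\le Q^{-2}\ \text{ and }\ \mu_l\le10\sqrt k/Q\ \text{ for }a<l\le b\,.
\]
A normalised state is \emph{light} if $\kappa\le k^{1/10}$. In that case at least $k/2$ nodes have $K_i\le k^{1/5}$, so Lemma~\ref{lem:precision} applies even after one node is set aside. Otherwise the state is \emph{heavy}, and
\begin{equation}\label{eq:heavy}
\Psi(F)\ge k^{-3/20}\kappa^{10}\ge k^{3/4}\kappa\,.
\end{equation}

We begin with the cases where no bits, or no choice of scale, remain.

\begin{lemma}\label{lem:base}
Every state satisfies $V_0(F)\le\Psi(F)$. A state of length $1$ satisfies $V_c(F)\le2\Psi(F)$ for all $c$.
\end{lemma}

\begin{proof}
Normalise $F$, let $g$ be the convolution of the densities $F_i\gamma_1$, and put $t_j=ks_{j,b}$. By Lemma~\ref{lem:young},
\[
\E F(X^\pm_{a,j,b})=\frac1{\gamma_k(0)}\int g(z)\,e^{z^2/2k}\,\N(\pm\mu_j,t_j)(dz)\,.
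\]
Let $\lambda_j=(1-t_j/k)^{-1}\in[1,2]$. Completing the square shows that $e^{z^2/2k}\N(\pm\mu_j,t_j)(dz)$ is the measure $\N(\pm\lambda_j\mu_j,\lambda_jt_j)$ multiplied by $\lambda_j^{1/2}\exp(\lambda_j\mu_j^2/2k)\le2$. A protocol of cost $0$ is constant, so Fourier inversion gives
\[
V_0(F)\le O(\sqrt k)\int|\hat g(\theta)|\sum_{a<j\le b}|\sin(\lambda_j\mu_j\theta)|\,e^{-t_j\theta^2/2}\,d\theta\,.
\]
The $\mu_j$ decrease geometrically, so the inner sum is $O(\mu_{a+1}|\theta|)$. It is also $O(1)$. Indeed, the term $j=b$ is at most $1$. For $j<b$ we have $t_j\ge\mu_j^2/100$, so the term is at most $2\xi_je^{-\xi_j^2/200}$, where $\xi_j=\mu_j|\theta|$ is a geometric sequence with ratio $1/Q$.

If $F$ is light, Lemma~\ref{lem:precision} now gives $V_0(F)\le O(\sqrt k)(\mu_{a+1}+e^{-\sqrt k})\le1\le\Psi(F)$. If $F$ is heavy, apply Cauchy--Schwarz and Plancherel to the two nodes with the smallest $K_i$. This gives $\int|\hat g|\le2\pi\kappa$, so $V_0(F)=O(\sqrt k\,\kappa)$, which is at most $\Psi(F)$ by~\eqref{eq:heavy}.

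For length $1$, we have $V_c(F)\le\max_\pm\E F(X^\pm_{a,b,b})\le2\max_\pm g(\pm\mu_b)/\gamma_k(0)$. If $F$ is light, then $g(\pm\mu_b)/\gamma_k(0)\le H(F)+1$ by Lemma~\ref{lem:precision}. If $F$ is heavy, then $g(\pm\mu_b)/\gamma_k(0)\le2\kappa\le\Psi(F)$ by Lemma~\ref{lem:young}, \eqref{eq:interp} and~\eqref{eq:heavy}.
\end{proof}

Next, we account for one window of communication.

\begin{lemma}\label{lem:speak}
Let $\Delta=\lfloor k\log k/200\rfloor$. For every $c\ge0$, the number $A(c)$ is finite, and $A^+(c+\Delta)\le A(c)$.
\end{lemma}

\begin{proof}
Cut a protocol of cost $c+d$ at depth $d$. Each of the at most $2^d$ resulting leaves $\tau$ defines a state $F^\tau$ with $F_i^\tau=F_i\,p_{\tau,i}$. The sum in the definition of $V_{c+d}(F)$ is at most $\sum_\tau V_c(F^\tau)$. Since $\sum_\tau F^\tau(x)=F(x)$, both $m$ and $H$ are additive over $\tau$. The suprema do not increase, so H\"older's inequality gives
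\[
\sum_\tau\Phi(F^\tau)\le\prod_iK_i^{1/q}\sum_\tau m(F^\tau)^{1-1/q}\le2^{d/q}\,\Phi(F)\,.
\]
With $c=0$ and Lemma~\ref{lem:base}, this shows $A(d)\le2^{d/q}$. With $d=\Delta$, we have $2^{d/q}\le k^{1/20}$, and hence $\sum_\tau\Psi(F^\tau)\le\Psi^+(F)$.
\end{proof}

\paragraph{One node against the rest.}
Fix a normalised state, and abbreviate $Y_l=Y_{a,l}$ and $Z_l=Z_{a,l}$. For $a\le l\le b$, let
\[
F_{i,l}(t)=\E F_i\bigl(t+Y^{(i)}_{l,b}\bigr)\,.
\]
Then $F_{i,l}(Y^{(i)}_l)$ is a martingale in $l$, with mean $1$ and values in $[0,K_i]$. Let $\tP$ be the probability measure with density $F(Y_b)$ on the sample space $\Omega$ of the $G_l$. The nodes remain independent under $\tP$.

An \emph{event of node $i$} is an event $E$ determined by $G^{(i)}_{a+1},\dots,G^{(i)}_b$. For such an event and $a<l\le b$, put
\[
F^E_{i,l}(t)=\E\bigl[1_E\,F_i(Y^{(i)}_b)\bigm|Y^{(i)}_l=t\bigr]\,,\qquad
h_l(E)=\E\Bigl[F^E_{i,l}(Z^{(i)}_l)\prod_{i'\ne i}F_{i',l}(Z^{(i')}_l)\Bigr]\,.
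\]
Informally, $h_l(E)$ is the weight of $E$ when the inputs cancel down to scale $l$. The point of the next lemma is that one measure controls these weights for all $l$.

\begin{lemma}\label{lem:onenode}
We always have $h_l(E)\le2\kappa$. If $F$ is light, there is a measure $\nu$ on $\Omega$ such that
\begin{enumerate}
\item $h_l(E)\le\nu(E)+k^{-2}$ for all $a<l\le b$ and all events $E$ of a single node,
\item $\nu(\Omega)\le H(F)+k^{-2}$, and
\item $\nu\le k^4\,\tP$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:young} and~\eqref{eq:interp}. Now let $F$ be light. Put $S_l=\sum_iY^{(i)}_l$ and $\omega=\gamma_{k^{-6}}$, and define
\[
\nu(E)=\tE\bigl[1_E\,\omega(S_b)\bigr]/\gamma_k(0)\,.
\]
Property (3) holds because $\omega(0)/\gamma_k(0)=k^{7/2}$.

Let $s=s_{a,l}\in[1/2,1]$, and let $g$ be the convolution of $F^E_{i,l}\gamma_s$ with the functions $F_{i',l}\gamma_s$ for $i'\ne i$. By Lemma~\ref{lem:young}, $h_l(E)\le g(0)/\gamma_k(0)$, with equality if $l=b$. Moreover, $g$ is the density of the measure $B\mapsto\tP(E\text{ and }S_l\in B)$. Lemma~\ref{lem:precision} therefore gives
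\[
\bigl|g(0)-\tE[1_E\,\omega(S_l)]\bigr|\le\int|g(0)-g(z)|\,\omega(z)\,dz\le k^{-3}+e^{-\sqrt k}\,.
\]
It remains to replace $S_l$ by $S_b$. Under the original measure, $S_b-S_l$ is a centred Gaussian with standard deviation at most $\sigma=\sqrt k/Q$. The density of $\tP$ is at most $\kappa^k$, so Jensen's inequality gives
\[
\exp\bigl(\tE|S_b-S_l|/\sigma\bigr)\le\kappa^k\,\E\exp\bigl(|S_b-S_l|/\sigma\bigr)\le4\kappa^k\,.
\]
Hence $\tE|S_b-S_l|\le k^2/Q=k^{-9}$. As $\omega$ is $k^6$-Lipschitz, we obtain $|g(0)-\tE[1_E\,\omega(S_b)]|\le3k^{-3}$. Dividing by $\gamma_k(0)=(2\pi k)^{-1/2}$ proves (1). The case $l=b$, $E=\Omega$ proves (2).
\end{proof}

We can now return from $\Psi^+$ to $\Psi$. This is the central step of the proof.

\begin{lemma}\label{lem:split}
For a suitable absolute constant $M$, there is an absolute constant $C\ge2$ such that $A(c)\le C\max\{1,A^+(c)\}$ for all $c$.
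\end{lemma}

\begin{proof}
States of length $1$ are covered by Lemma~\ref{lem:base}. Let $F$ be a normalised state whose length is a higher power of $M$. Divide $(a,b]$ into $M$ consecutive blocks of equal length, indexed by $u\in[M]$. When $u$ is understood, we denote block $u$ by $(a',b']$.

\emph{Active blocks.} Put $T_i=k^{1/1000}K_i^{1/5}$, and define
\[
J_{i,u}=\{(v,t)\in\R^2:F_{i,b'}(t)>T_i\,F_{i,a'}(v)\}\,,\qquad
E_{i,u}=\bigl\{(Y^{(i)}_{a'},Y^{(i)}_{b'})\in J_{i,u}\bigr\}\,.
\]
We say that node $i$ is \emph{active} in block $u$ if $E_{i,u}$ occurs. Let $N_i$ count the blocks in which it is active, and let $r=6000$. Under the original measure, Markov's inequality bounds the probability of $E_{i,u}$, given all scales up to $a'$, by $1/T_i$. Since $F_i\le K_i$, a union bound over sets of $r$ blocks gives
\begin{equation}\label{eq:few}
\tP(N_i\ge r)\le M^rK_iT_i^{-r}\le M^rk^{-6}\,.
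\end{equation}

Choose weights $\alpha_i\ge0$ with sum $1$, proportional to $\ln K_i$ (or uniform, if all $K_i=1$). Call a set $I\subseteq[k]$ \emph{large} if $\sum_{i\in I}\alpha_i>1/5$, and \emph{small} otherwise. Thus
\begin{equation}\label{eq:markov}
1[I\text{ is large}]\le5\sum_i\alpha_i\,1[i\in I]\,.
\end{equation}
This inequality lets us examine one node at a time. Let $\pi_u(I)$ be the probability under $\tP$ that $I$ is exactly the set of nodes active in block $u$. By~\eqref{eq:few} and~\eqref{eq:markov},
\begin{equation}\label{eq:largeprob}
\sum_u\sum_{I\text{ large}}\pi_u(I)\le5\sum_i\alpha_i\,\tE N_i\le5(r+1)\,.
\end{equation}

\emph{Child states.} For a block $u$, a set $I$ and a centre $y\in\R^k$, define a state $F^{u,I}$ on $(a',b']$ by
\[
F^{u,I}_i(t)=F_{i,b'}(y_i+t)\cdot
\begin{cases}
1[(y_i,y_i+t)\in J_{i,u}]&\text{if }i\in I,\\
1[(y_i,y_i+t)\notin J_{i,u}]&\text{if }i\notin I.
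\end{cases}
\]
We take the centre to be random, $y=Z_{a'}$, and expectations of functions of $F^{u,I}$ refer to this choice. For $j\in(a',b']$, we have the decomposition
\[
X^\pm_{a,j,b}=Z_{a'}+X^\pm_{a',j,b'}+Y_{b',b}
\]
into independent terms. Given a protocol $\Pi$ and a centre $y$, define a protocol $\Pi'$ of the same cost as follows. On input $x_i$, node $i$ privately samples from the law of $y_i+x_i+Y^{(i)}_{b',b}$ reweighted by $F_i$ (if $b'=b$, it just takes $y_i+x_i$). The nodes then run $\Pi$ on the samples. For every $x$,
\[
\E\,(F\Pi)(y+x+Y_{b',b})=\Pi'(x)\prod_iF_{i,b'}(y_i+x_i)=\sum_I(F^{u,I}\Pi')(x)\,.
\]
We apply the triangle inequality, bounding the children with small $I$ using $A^+(c)$ and the others using $A(c)$. This yields
\begin{equation}\label{eq:rec}
V_c(F)\le\sqrt{\frac{b-a}{M}}\Bigl(A^+(c)\sum_u\sum_{I\text{ small}}\E\Psi^+(F^{u,I})+A(c)\sum_u\sum_{I\text{ large}}\E\Psi(F^{u,I})\Bigr)\,.
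\end{equation}
We will show that the first double sum is $O(M)\Psi(F)$, and that the second is $O(1)\Psi(F)$.

\emph{Concentration of the children.} Fix $u$ and $I$. Let $K_i'(y_i)$ and $m_i'(y_i)$ be the parameters of $F^{u,I}_i$, and put $\psi_i=(K_i')^{1/q}(m_i')^{1-1/q}$. In the norms and means below, these functions are evaluated at $Y^{(i)}_{a'}$. Lemma~\ref{lem:young} gives
\[
\E\Phi(F^{u,I})\le2\prod_i\norm{\psi_i}_{k/(k-1)}\,.
\]
(For the first block, the centre is $0$ and this is trivial.) The mean $\pi_i=\E m_i'$ equals $\tP(E_{i,u})$ if $i\in I$, and $1-\tP(E_{i,u})$ otherwise. So $\prod_i\pi_i=\pi_u(I)$. As $K_i'\le K_i$, every node satisfies
\begin{equation}\label{eq:psi1}
\norm{\psi_i}_{k/(k-1)}\le\norm{\psi_i}_{q/(q-1)}\le K_i^{1/q}\pi_i^{1-1/q}\,.
\end{equation}
By H\"older's inequality and~\eqref{eq:largeprob}, it follows that
\begin{equation}\label{eq:philarge}
\sum_u\sum_{I\text{ large}}\E\Phi(F^{u,I})\le2\Phi(F)\,(M2^k)^{1/q}\cdot5(r+1)=O(1)\,\Phi(F)\,.
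\end{equation}

For $i\notin I$ we can do better, because $K_i'(y_i)\le T_iF_{i,a'}(y_i)$. Since $F_{i,a'}(Y^{(i)}_{a'})$ has mean $1$, H\"older's inequality gives $\E\psi_i\le T_i^{1/q}\pi_i^{1-1/q}$. Also $\psi_i\le K_i$, so~\eqref{eq:interp} implies
\begin{equation}\label{eq:psi2}
\norm{\psi_i}_{k/(k-1)}\le K_i^{1/k}\,T_i^{1/q}\,\pi_i^{1-2/q}\,.
\end{equation}
Let $I$ be small, and use~\eqref{eq:psi1} on $I$ and~\eqref{eq:psi2} outside $I$. All $K_i$ and $T_i$ are at least $1$, and
\[
\prod_{i\in I}K_i^{1/q}\le\Phi(F)^{1/5},\qquad\prod_iK_i^{1/k}=\Phi(F)^{1/10},\qquad\prod_iT_i^{1/q}=k^{1/100}\Phi(F)^{1/5}.
\]
Moreover, $\sum_I\pi_u(I)^{1-2/q}\le2^{2k/q}=2^{20}$. Thus, for each $u$,
\begin{equation}\label{eq:phismall}
k^{-1/10}\sum_{I\text{ small}}\E\Phi(F^{u,I})\le2^{21}k^{-9/100}\Phi(F)^{1/2}\le2^{21}\bigl(1+k^{-3/20}\Phi(F)\bigr)\le2^{21}\Psi(F)\,.
\end{equation}

\emph{Mass of the children.} Set $h_a(\Omega)=1$. Directly from the definitions,
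\begin{equation}\label{eq:masses}
\sum_I\E m(F^{u,I})=h_{a'}(\Omega)\,,\qquad\sum_I\E H(F^{u,I})=h_{b'}(\Omega)\,.
\end{equation}
By Lemma~\ref{lem:onenode}, each of these is at most $W(F)$ if $F$ is light, and at most $2\kappa$ if $F$ is heavy. In both cases, for each $u$,
\begin{equation}\label{eq:wall}
\sum_I\E W(F^{u,I})\le2\Psi(F)\,.
\end{equation}
It remains to prove that
\begin{equation}\label{eq:wlarge}
\sum_u\sum_{I\text{ large}}\E W(F^{u,I})=O(1)\,\Psi(F)\,.
\end{equation}
If $F$ is heavy, the left side is at most $4M\kappa\le\Psi(F)$, by~\eqref{eq:masses} and~\eqref{eq:heavy}. So let $F$ be light, and fix a node $i$. For $u>1$, the definitions give $\sum_{I\ni i}\E m(F^{u,I})=h_{a'}(E_{i,u})$. For all $u$, we claim that
\[
\sum_{I\ni i}\E H(F^{u,I})=\E\Bigl[1\bigl[(Z^{(i)}_{a'},Z^{(i)}_{b'})\in J_{i,u}\bigr]\prod_{i'}F_{i',b'}(Z^{(i')}_{b'})\Bigr]\le2h_{b'}(E_{i,u})\,.
\]
For $u=1$, the expectation equals $h_{b'}(E_{i,u})$. For $u>1$, put $\beta=s_{a,a'}/s_{a,b'}$ and $v=\beta s_{a',b'}$. Given $Z_{b'}=z$, the law of $Z^{(i)}_{a'}$ is $\N(\beta z_i,(1-1/k)v)$. Its density is at most twice that of $\N(\beta z_i,v)$, which is the law of $Y^{(i)}_{a'}$ given $Y^{(i)}_{b'}=z_i$. The claim follows, since the Markov property gives $F^{E_{i,u}}_{i,b'}(t)=\Pr[E_{i,u}\mid Y^{(i)}_{b'}=t]\,F_{i,b'}(t)$.

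Now we use that the same measure $\nu$ serves all blocks. By Lemma~\ref{lem:onenode} and~\eqref{eq:few},
\[
\sum_u\nu(E_{i,u})=\int N_i\,d\nu\le r\,\nu(\Omega)+Mk^4\,\tP(N_i\ge r)\le(r+1)W(F)\,.
\]
The $m$-terms of the first block add up to at most $1$. By~\eqref{eq:markov}, the left side of~\eqref{eq:wlarge} is therefore at most
\[
1+5\sum_i\alpha_i\sum_u3\bigl(\nu(E_{i,u})+k^{-2}\bigr)\le1+15(r+2)W(F)\,,
\]
which proves~\eqref{eq:wlarge}.

\emph{Conclusion.} Substitute \eqref{eq:philarge}, \eqref{eq:phismall}, \eqref{eq:wall} and~\eqref{eq:wlarge} into~\eqref{eq:rec}. For an integer constant $C_1\ge1$ that does not depend on $M$, we obtain
\[
A(c)\le\max\bigl\{2,\ C_1\sqrt M\,A^+(c)+C_1A(c)/\sqrt M\bigr\}\,.
\]
Fix $M=4C_1^2$. Since $A(c)$ is finite, we conclude that $A(c)\le\max\{2,MA^+(c)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:base}, \ref{lem:speak} and~\ref{lem:split}, we have $A(t\Delta)\le C^t$ for all integers $t\ge0$.

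Let $\ell$ be the largest power of $M$ with $Q^{\ell+2}\le2^n$, so that $\ell=\Theta(n/\log k)$. Take a protocol for $\SIGN$ of cost $c$. We run it on a real input $x$ by giving node $i$ the integer $\lfloor Q^{\ell+2}x_i\rfloor$, clipped to $[-2^n,2^n]$.

Consider $x=X^\pm_{0,j,\ell}$. Its sum has mean $\pm\mu_j$ and standard deviation at most $\mu_j/7$. Each coordinate has second moment at most $3Q^{-2}$. So, with probability at least $0.98$, all $|x_i|\le1$ and $\pm\sum_ix_i\ge\mu_j/2\ge Q^{-\ell-1}$. In that event nothing is clipped. Rounding moves the scaled sum by less than $k<Q$, so it preserves the sign.

Hence, for every $j\in[\ell]$, the acceptance probability on $X^+_{0,j,\ell}$ exceeds that on $X^-_{0,j,\ell}$ by at least $1/4$. Sum over $j$ and fix the public coins. This shows that the state $F\equiv1$ on $(0,\ell]$ has $V_c(F)\ge\ell/4$. As $\Psi(F)\le3$, we get
\[
\ell/4\le3\sqrt\ell\;C^{\lceil c/\Delta\rceil}\,.
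\]
If $C_0$, and hence $\ell$, is large enough, this gives $c=\Omega(\Delta\log\ell)$.
\end{proof}

\section{Lower bounds for short inputs and the zero test}\label{sec:short}

The remaining bounds involve only one scale. However, we now have to respect the integrality of the inputs, because the sum is cheap to compute modulo a small number.

\begin{theorem}\label{thm:short}
For all $k\ge2$ and $n\ge1$,
\begin{align*}
\rcc(\SIGN)&=\Omega\bigl(k\min\{n,\log k\}\bigr)\,,\\
\rcc(\ZERO)&=\Omega\bigl(k\min\{n,\log k,\log(n+\log k)\}\bigr)\,.
\end{align*}
\end{theorem}

For $n<C_0\log k$, the first bound has order $k\log k\log(1+n/\log k)$, so it covers the range left by Theorem~\ref{thm:main}.

Let $D=2^{n+1}+1$ be the number of possible inputs of a node. For functions on $\Z$, we write $\hat f(\theta)=\sum_xf(x)e^{2\pi\mathrm{i}\theta x}$, where $\theta\in\R/\Z$. Given an integer $K\ge2$, let $\mathcal F\subseteq\R/\Z$ be the set of fractions with denominator at most $4K$, and let $\rho(\theta)$ be the distance from $\theta$ to $\mathcal F$.

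\begin{lemma}\label{lem:char}
Suppose that $D\ge8K$, and let $f$ be the uniform distribution on a set of at least $D/K$ integers in $[-2^n,2^n]$. Then $|\hat f(\theta)|\le1-\delta^2$, where $\delta=\min\{1,D\rho(\theta)\}/(100K^2)$.
\end{lemma}

\begin{proof}
We may assume $\rho(\theta)>0$. We claim that any arc of length $\delta$ contains $\theta x$ for at most $D/(2K)$ integers $x\in[-2^n,2^n]$. Suppose not. Then two such integers differ by some $1\le d\le4K$. So $d\theta\equiv\beta\pmod1$ with $\rho(\theta)\le|\beta|\le\delta$.

Some residue class modulo $d$ contains at least $D/(8K^2)$ of these integers. Along that class, $\theta x$ takes at most $D$ steps of size $\beta$. It passes through the arc at most $D|\beta|+2$ times, with at most $2\delta/|\beta|$ points in each pass. Therefore
\[
\frac{D}{8K^2}\le2D\delta+\frac{4\delta}{|\beta|}\le\frac{6D}{100K^2}\,,
\]
a contradiction.

Centre the arc at the phase of $\hat f(\theta)$. At least half of the mass of $f$ falls outside it, and so $|\hat f(\theta)|\le1-\frac12(1-\cos\pi\delta)\le1-\delta^2$.
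\end{proof}

Let $g_0$ be the distribution of the sum of $k$ independent uniform inputs. It is symmetric and unimodal, and $g_0(0)\le1/D\le1/5$. By Chebyshev's inequality, it gives mass at least $1/3$ to $[1,D\sqrt k]$. Hence, for integers $1\le R\le D\sqrt k$,
\begin{equation}\label{eq:g0}
g_0(0)\ge\frac1R\sum_{z=1}^Rg_0(z)\ge\frac1{3D\sqrt k}\,.
\end{equation}

\begin{lemma}\label{lem:discrete}
There is a constant $c_0\in(0,1)$ such that the following holds for sufficiently large $k$ and $2\le K\le\min\{D/8,k^{1/5}\}$. Let $\sigma^+$ and $\sigma^-$ be distributions on the integers in $[-R,R]$ such that
\begin{enumerate}
\item $R\le c_0D\sqrt k/K^6$,
\item $|\hat\sigma^+-\hat\sigma^-|\le c_0/K^4$ on $\mathcal F$, and
\item $\langle g_0,\sigma^+\rangle\ge\max\{\langle g_0,\sigma^-\rangle,\ 1/(3D\sqrt k)\}$.
\end{enumerate}
Suppose that a public-coin protocol, with error at most $1/3$, accepts the inputs whose sum is in the support of $\sigma^+$ and rejects those whose sum is in the support of $\sigma^-$. Then its cost exceeds $(k/8)\log K$.
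\end{lemma}

\begin{proof}
Suppose that the cost is at most $(k/8)\log K$, and put $\sigma=\sigma^+-\sigma^-$. For a uniform input $x$, property (3) gives
\[
\E\bigl[\sigma(\textstyle\sum_ix_i)\,\Pi(x)\bigr]\ge\tfrac23\langle g_0,\sigma^+\rangle-\tfrac13\langle g_0,\sigma^-\rangle\ge1/(9D\sqrt k)\,.
\]
Fix all coins so that this still holds. The protocol now partitions the inputs into at most $K^{k/8}$ rectangles $B=B_1\times\dots\times B_k$. Let $\vol B=|B|/D^k$, and let $g_B$ be the distribution of the sum of a uniform element of $B$. Then
\begin{equation}\label{eq:rect}
\sum_B\vol B\cdot|\langle g_B,\sigma\rangle|\ge\frac1{9D\sqrt k}\,.
\end{equation}
We have $|\langle g_B,\sigma\rangle|\le\norm{g_B}_\infty\le1/\max_i|B_i|\le(\vol B)^{-1/k}/D$. So the rectangles with $\vol B<K^{-k/2}$ contribute at most $K^{k/8-(k-1)/2}/D\le2^{-k/8}/D$ in total.

In any other rectangle, at least $k/2$ nodes have $|B_i|\ge D/K$. We bound $|\langle g_B,\sigma\rangle|$ by $\int|\hat g_B||\hat\sigma|$. On the set where $\rho(\theta)\ge1/D$, apply Cauchy--Schwarz and Parseval to two of these nodes, and Lemma~\ref{lem:char} to the rest. This part of the integral is at most $(2K/D)\exp(-\Omega(k/K^4))\le(2K/D)\exp(-\Omega(k^{1/5}))$.

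For the other part, note that $|\mathcal F|\le16K^2$ and that $\hat\sigma$ is $4\pi R$-Lipschitz. By Lemma~\ref{lem:char} and properties (1) and (2), this part is at most
\[
16K^2\int_\R\Bigl(\frac{c_0}{K^4}+4\pi R|\beta|\Bigr)e^{-\Omega(kD^2\beta^2/K^4)}\,d\beta
=O\Bigl(\frac{c_0}{D\sqrt k}+\frac{K^6R}{D^2k}\Bigr)=O\Bigl(\frac{c_0}{D\sqrt k}\Bigr)\,.
\]
For small $c_0$ and large $k$, these bounds contradict~\eqref{eq:rect}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
If $k$ or $n$ is bounded by a constant, both claims follow from Lemma~\ref{lem:easy}. So assume that both are sufficiently large.

For $\SIGN$, take $K=\lfloor\min\{D/8,k^{1/30}\}\rfloor$ and $R=K^6$. Let $\sigma^\pm$ be uniform on $\pm\{1,\dots,R\}$. Property (1) holds because $K^{12}\le k^{2/5}$. At $\theta=0$ the two transforms agree. Every other point of $\mathcal F$ is at distance at least $1/(4K)$ from $0$, so summing a geometric series gives $|\hat\sigma^\pm|\le2K/R$ there. This proves (2). Property (3) follows from~\eqref{eq:g0} and symmetry.

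For $\ZERO$, take $K=\lfloor\min\{D/8,k^{1/5},\sqrt{n+\log k}\}\rfloor$ and $R=(4K)!$. Let $\sigma^+$ and $\sigma^-$ be the point masses at $0$ and $R$. Property (1) holds because $\log(K^6R)=o(n+\log k)$. Both transforms equal $1$ on $\mathcal F$, which proves (2). Property (3) follows from~\eqref{eq:g0} and unimodality.

In both cases, Lemma~\ref{lem:discrete} gives the claimed bound.
\end{proof}

\section{Communication-optimal protocols}\label{sec:upper}

We now give the matching upper bounds. The protocol for the sign follows Nisan~\cite{nisan} and Viola~\cite{viola}, except that it searches over digits in base $2k$ rather than over bits. We state it for the more general task of computing $S=\sum_ix_i$ to relative error $\varepsilon\le1/2$, which determines the sign.

\paragraph{Preliminaries on noisy search.}
Suppose that a monotone predicate on $\{0,\dots,J\}$ holds at $J$, and that each query to it errs with probability at most $1/5$, using fresh randomness. By Feige, Raghavan, Peleg and Upfal~\cite{frpu}, the first index where it holds can be found with probability $2/3$ using $O(\log(J+2))$ queries.

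\subsection{Algorithm description}

If $n\le\log k$, the nodes send their inputs to the coordinator. Otherwise, let $B=2k$ and $J=\lceil n/\log B\rceil$, and put $S_j=\sum_i\lfloor x_i/B^j\rfloor$. The protocol has two stages.
\begin{enumerate}
\item The nodes use noisy search to find the least $j\le J$ with $|S_j|\le2k$. A query at $j$ is answered as follows, using a fresh public $\theta$ that is uniform in $\R/\Z$.
\begin{enumerate}[label=(\alph*)]
\item Node $i$ sends $\theta\lfloor x_i/B^j\rfloor\bmod1$ to accuracy $1/(100k^2)$.
\item The coordinator answers yes if the sum of these values is within $1/(100k)$ of $\theta t$ modulo $1$, for some integer $|t|\le2k$. It sends this bit to every node.
\end{enumerate}
\item Let $j'=\max\{0,\,j-1-\lceil\log_B(1/\varepsilon)\rceil\}$. Node $i$ sends $\lfloor x_i/B^{j'}\rfloor$ modulo $2\lceil4kB^2/\varepsilon\rceil+1$. The coordinator takes the representative of the sum with the least absolute value, multiplies it by $B^{j'}$ and outputs the result.
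\end{enumerate}

\subsection{Analysis}

\begin{theorem}\label{thm:upper}
In the coordinator model with public coins, the sum can be computed to relative error $\varepsilon\le1/2$, with probability $2/3$, using
\[
O\bigl(k\log k\cdot\log(1+n/\log k)+k\log(1/\varepsilon)\bigr)\text{ bits.}
\]
The problem $\ZERO$ can be solved using $O\bigl(k\min\{n,\log k,\log(n+\log k)\}\bigr)$ bits.
\end{theorem}

\begin{proof}
The case $n\le\log k$ of the first claim is immediate. In general, $|S/B^j-S_j|<k$. If $|S_j|\le2k$, then $|S|\le3kB^j$, and so $|S_{j+1}|\le3k/B+k\le2k$. Thus the predicate is monotone, and it holds at $J$.

A query always answers yes when $|S_j|\le2k$. Otherwise, each $\theta(S_j-t)$ is uniform in $\R/\Z$, so a wrong answer has probability at most $(4k+1)\cdot4/(100k)<1/5$. Each query costs $O(k\log k)$ bits.

Suppose that the search succeeds. Then $|S_{j'}|\le3kB^{j-j'}+k\le4kB^2/\varepsilon$, so the second stage recovers $S_{j'}$, using $O(k\log(k/\varepsilon))$ bits. If $j'=0$, the output is exact. Otherwise, $|S_{j-1}|>2k$ implies $|S|\ge kB^{j-1}$, and the error is at most $kB^{j'}\le\varepsilon|S|$.

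For $\ZERO$, we use the cheapest of three known protocols. The nodes can send their inputs. They can run one query with $j=0$, allowing only $t=0$, as in~\cite{viola,akm}. Finally, as in~\cite{nisan}, they can send their inputs modulo a random one of the first $3\lceil n+\log k\rceil$ primes. This works because a non-zero sum has at most $n+\log k$ prime factors.
\end{proof}

\section{Discussion and future work}

We have determined, up to constant factors, the randomised communication complexity of comparing a sum of $k$ integers with zero. The price of precision that each node pays for one step of the search cannot be shared between steps, even with a blackboard and unrestricted interaction.

Several questions remain. Our potential counts bits and ignores rounds, so it does not give the trade-off between the two. It also does not address the optimal dependence on a vanishing error probability. Finally, it would be interesting to know whether deciding the signs of all coordinates of a sum of $d$-dimensional vectors costs $d$ times as much, since this is the task behind computing the sign of a distributed gradient.

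\begin{thebibliography}{99}\small

\bibitem{ak} D.~Alistarh and J.~H.~Korhonen. Towards tight communication lower bounds for distributed optimisation. In \emph{NeurIPS}, 2021. First version on arXiv, October 2020.

\bibitem{akm} D.~Apon, J.~Katz and A.~J.~Malozemoff. One-round multi-party communication complexity of distinguishing sums. arXiv:1301.4269, 2013.

\bibitem{bw} P.~Beame and M.~Whitmeyer. Multiparty communication complexity of collision finding. arXiv:2411.07400, 2024.

\bibitem{beckner} W.~Beckner. Inequalities in Fourier analysis. \emph{Annals of Mathematics}, 102:159--182, 1975.

\bibitem{bl} H.~J.~Brascamp and E.~H.~Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. \emph{Advances in Mathematics}, 20:151--173, 1976.

\bibitem{bwe} M.~Braverman and O.~Weinstein. A discrepancy lower bound for information complexity. In \emph{RANDOM}, 2012.

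\bibitem{davies} P.~Davies, V.~Gurunathan, N.~Moshrefi, S.~Ashkboos and D.~Alistarh. New bounds for distributed mean estimation and variance reduction. In \emph{ICLR}, 2021.

\bibitem{frpu} U.~Feige, P.~Raghavan, D.~Peleg and E.~Upfal. Computing with noisy information. \emph{SIAM Journal on Computing}, 23(5):1001--1018, 1994.

\bibitem{gpw} M.~G\"o\"os, T.~Pitassi and T.~Watson. Query-to-communication lifting for BPP. In \emph{FOCS}, 2017.

\bibitem{hly} K.~Hosseini, S.~Lovett and G.~Yaroslavtsev. Optimality of linear sketching under modular updates. In \emph{CCC}, 2019. arXiv:1809.09063.

\bibitem{mnsw} P.~B.~Miltersen, N.~Nisan, S.~Safra and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{Journal of Computer and System Sciences}, 57(1):37--49, 1998.

\bibitem{newman} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 39(2):67--71, 1991.

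\bibitem{nisan} N.~Nisan. The communication complexity of threshold gates. In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, volume~1, pages 301--315, 1993.

\bibitem{pvz} J.~M.~Phillips, E.~Verbin and Q.~Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. In \emph{SODA}, 2012. arXiv:1107.2559.

\bibitem{rs} S.~Natarajan Ramamoorthy and M.~Sinha. On the communication complexity of greater-than. In \emph{Allerton}, 2015.

\bibitem{tl} J.~N.~Tsitsiklis and Z.-Q.~Luo. Communication complexity of convex optimization. \emph{Journal of Complexity}, 3(3):231--243, 1987.

\bibitem{viola} E.~Viola. The communication complexity of addition. \emph{Combinatorica}, 35(6):703--747, 2015. Preliminary version in \emph{SODA}, 2013.

\bibitem{wy} D.~P.~Woodruff and G.~Yang. Separating $k$-player from $t$-player one-way communication, with applications to data streams. In \emph{ICALP}, 2019. Extended version with E.~Du and M.~Mitzenmacher, arXiv:1905.07135.

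\end{thebibliography}

\appendix

\section{Lower bound for relative error}\label{app:relative}

We show that the dependence on $\varepsilon$ in Theorem~\ref{thm:upper} is also optimal. For this term, the packing and symmetrisation argument of Alistarh and Korhonen~\cite{ak} applies almost unchanged.

\begin{theorem}
For $2^{-n}\le\varepsilon\le1/2$, the randomised communication complexity of computing the sum to relative error $\varepsilon$ is $\Theta\bigl(k\log k\cdot\log(1+n/\log k)+k\log(1/\varepsilon)\bigr)$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. The output determines the sign, so the first term is necessary by Theorems~\ref{thm:main} and~\ref{thm:short}. If $\varepsilon\ge(16k)^{-2}$, then $\log(1/\varepsilon)=O(\min\{n,\log k\})$, and the first term dominates.

Otherwise, draw the inputs independently and uniformly from the multiples of $\lceil3\varepsilon k2^n\rceil$ in $[0,2^n]$. There are at least $1/(4\varepsilon k)\ge4\varepsilon^{-1/2}$ of these. A correct output has error at most $\varepsilon k2^n$, so it determines the sum exactly. Given the coins and the inputs of the other nodes, the bits written by node $i$ form a prefix-free code for the transcript. They therefore determine $x_i$ with probability at least $2/3$. By Fano's inequality, node $i$ writes at least $\frac23\log(4\varepsilon^{-1/2})-1\ge\frac13\log(1/\varepsilon)$ bits in expectation. Summing over the nodes completes the proof.
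\end{proof}

\end{document}
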